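# Independent Policy Gradient among Unknown Friends and Foes: Game-Agnostic Convergence in Potential, Zero-Sum, and Adversarial Team Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study independent learning when players know neither the type of the Markov game nor which other players share their interests. We give one deterministic, single-loop rule, run by all players with the same parameters, whose iterates converge to an $\epsilon$-Nash equilibrium in every $N$-player Markov potential game, every two-player zero-sum Markov game, and every zero-sum Markov game between a team and one adversary. At most $O(1/\epsilon^4)$ iterates fail to be $\epsilon$-Nash equilibria. The constant is polynomial in the numbers of players and actions, the horizon, and the distribution mismatch coefficient, and it has no explicit dependence on the number of states. Each player learns slowly until its cumulative predicted gain reaches a budget, and learns fast afterwards. A conservation law prevents two teammates from both reaching the budget, so the time scales separate without any assignment of roles. We also show that gradient rules with a common fixed gain are unstable in a three-player game. Known hardness results rule out an efficient extension to two players per side, unless PPAD = P.

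## 1. Introduction

The theory of independent policy gradient in multi-agent reinforcement learning (RL) treats different classes of games with different algorithms. Simultaneous ascent works in Markov potential games (MPGs) (Leonardos et al., 2022; Ding et al., 2022). Zero-sum Markov games call for unequal stepsizes or for optimism with a slow critic (Daskalakis et al., 2020; Wei et al., 2021). When a team faces an adversary, existing methods give the adversary its own procedure (Kalogiannis et al., 2023a; 2024). An independent learner, however, sees only its own rewards and may not know which situation it is in.

Ding et al. (2022) asked for a gradient-based algorithm that is *game-agnostic*, meaning that it converges in both potential and zero-sum games. They proved that one optimistic method handles two-player games with identical or opposite rewards at the rate $T^{-1/6}$, and they left broader classes open. A third player creates a new difficulty, because a learner may now have a teammate and an opponent at once. We therefore ask:

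> *Can a single independent learning rule reach equilibrium in polynomially many rounds when there are many players and none of them knows who is on its side?*

Our contributions are as follows.

- We propose Algorithm 1, which uses no player labels, randomness, clock, or restarts. Its iterates converge to an $\epsilon$-Nash equilibrium in all $N$-player MPGs and all adversarial team Markov games, which include two-player zero-sum games (Theorem 1). To our knowledge, no single-loop independent method with a last-iterate guarantee was available for adversarial team Markov games, even with known roles.

- We bound the number of iterates that are not $\epsilon$-Nash equilibria by $O(1/\epsilon^4)$, which gives Nash regret $O(T^{-1/4})$. The bounds allow countably infinite state spaces.

- We identify two limits. Gradient, optimistic, and momentum methods with common parameters are unstable at the unique equilibrium of a three-player game (Theorem 2). Also, among games with identical or opposite rewards, Theorem 1 covers every pair of team sizes for which equilibrium computation is not already known to be PPAD-hard.

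Three lines of earlier work are closest to ours.

**Game-agnostic convergence.** Besides Ding et al. (2022), Baudin and Laraki (2022) proved asymptotic results for fictitious play in identical-interest and zero-sum stochastic games. Anagnostides et al. (2022) analyzed optimistic methods in several classes of normal-form games. Methods designed for one class have faster rates than ours (Cen et al., 2023; Alatur et al., 2024).

**Adversarial team games.** The model is due to von Stengel and Koller (1997). For Markov games, Kalogiannis et al. (2023a) alternate team gradient steps with best responses of the adversary. They then select a good iterate and recover the adversary's equilibrium policy from a linear program. Their iteration bound is of order $1/\epsilon^4$ and polynomial in the number of states. Kalogiannis et al. (2024) give a sample-based method with nested loops. Both assume known roles.

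**Variable learning rates.** Speeding up when play goes badly is the "win or learn fast" principle of Bowling and Veloso (2002), who proved convergence in two-player, two-action games. Our trigger and its analysis are different. Our slow update is conservative policy iteration (Kakade and Langford, 2002). Our fast update is the optimistic method with a smoothed critic of Wei et al. (2021), with regularization as in Cen et al. (2023), though ours is Euclidean. The benefit of a fast opponent is familiar from min-max optimization (Lin et al., 2020). Zheng et al. (2023) study a min-max method that need not know which side is convex, but the two blocks of variables are given.

## 2. Preliminaries

A Markov game has at most $N$ players, a finite or countable state space $\mathcal S$, and $A$ actions per player. It has a transition kernel $\mathbb P$, rewards $r_i(s,a)\in[0,1]$, a discount factor $\gamma\in[0,1)$, and an initial distribution $\rho$ with full support. Put $H=1/(1-\gamma)$.

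For a stationary product policy $\pi$, let $V_i^\pi(s)\in[0,H]$ be the discounted value of player $i$. Let $\bar Q_i^\pi(s,a_i)$ be its action value, averaged over the other players' actions. The discounted visitation measure is

$$w^\pi(s)=\sum_{k\ge0}\gamma^k\Pr{}^\pi(s_k=s\mid s_0\sim\rho).$$

The Nash gap of $\pi$ is

$$\mathrm{Gap}(\pi)=\max_i \mathrm{Gap}_i(\pi),\qquad \mathrm{Gap}_i(\pi)=\max_{\pi_i'}V_i^{\pi_i',\pi_{-i}}(\rho)-V_i^\pi(\rho),$$

and $\pi$ is an *$\epsilon$-Nash equilibrium* if $\mathrm{Gap}(\pi)\le\epsilon$.

**Definition 1 (Game classes).** The game is an *MPG* if some function $\Phi$ satisfies

$$V_i^{\pi_i',\pi_{-i}}(\rho)-V_i^{\pi}(\rho)=\sigma_i\big(\Phi(\pi_i',\pi_{-i})-\Phi(\pi)\big)\quad\text{for all } i,\pi,\pi_i', \tag{1}$$

with every $\sigma_i=1$. It is an *adversarial team Markov game* if one player $i_0$ has reward $1-r$ and all the others, who form the team $\mathcal T$, have reward $r$.

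In the second class, (1) holds with $\Phi$ equal to the team's value at $\rho$, $\sigma_{i_0}=-1$, and $\sigma_j=1$ for $j\in\mathcal T$. A team of one gives a two-player zero-sum game, up to an additive constant.

We use the following standard identity (Kakade and Langford, 2002; Ding et al., 2022, Lemma 1).

**Lemma 1 (Performance difference).**

$$V_i^{\pi_i',\pi_{-i}}(\rho)-V_i^{\pi}(\rho)=\sum_s w^{\pi_i',\pi_{-i}}(s)\,\big\langle\pi_i'(s)-\pi_i(s),\,\bar Q_i^\pi(s,\cdot)\big\rangle .$$

**Definition 2 (Distribution mismatch).** We fix $\kappa<\infty$ such that $w^\pi(s)\le\kappa H\rho(s)$ for all $\pi$ and $s$, and put $K=2(\kappa H)^3$.

Thus $\kappa$ is any upper bound on the usual mismatch coefficient $\kappa_\rho$, and $\rho\le w^\pi\le K\rho$.

**Other notation.** For a function of the state, $\|f\|=\sum_s\rho(s)|f(s)|$ and $f_+=\max(f,0)$. Vector norms always carry a subscript. The symbol $\mathcal P$ denotes Euclidean projection onto the simplex or onto a product of simplices.

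## 3. Independent Learning Setting

In round $t$, the players simultaneously choose policies $\pi_i^t$. Player $i$ keeps a private critic $v_i^t:\mathcal S\to[0,H]$. It receives $\bar Q_i^t=\bar Q_i^{\pi^t}$, $w^t=w^{\pi^t}$, and

$$q_i^t(s,a_i)=\mathbb E_{a_{-i}\sim\pi^t_{-i}(s)}\Big[r_i(s,a)+\gamma\sum_{s'}\mathbb P(s'\mid s,a)\,v_i^t(s')\Big].$$

All three are determined by the single-agent problem that player $i$ faces. The first two are the factors of its policy gradient. The third is the feedback used by the game-agnostic algorithm of Ding et al. (2022). No player observes another's actions, policy, or rewards.

From this feedback, player $i$ forms a greedy policy $b_i^t$ for $\bar Q_i^t$, together with

$$g_i^t(s)=\langle b_i^t(s)-\pi_i^t(s),\bar Q_i^t(s,\cdot)\rangle\in[0,H],\qquad e_i^t(s)=\langle\pi_i^t(s),q_i^t(s,\cdot)\rangle-v_i^t(s).$$

These are its one-step gap and the residual of its critic. Lemma 1 gives

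$$\mathrm{Gap}_i(\pi^t)\le K\|g_i^t\|. \tag{2}$$

As in Ding et al. (2022), $\text{Nash-Regret}(T)=\frac1T\sum_{t=1}^T\mathrm{Gap}(\pi^t)$.

## 4. Game-Agnostic Convergence

Each player keeps a scalar *ledger* $G_i$, which sums the first-order gains that its policy gradient predicts for its slow updates. The ledger determines its speed.

---

**Algorithm 1: Independent policy gradient with a gain budget (player $i$)**

*Initialization:* any $\pi_i^1=\bar\pi_i^1$, with $v_i^1\equiv H/2$ and $G_i^1=0$.

In each round $t=1,2,\dots$, perform the steps below. Variables that are not assigned keep their values.

1. *Critic.* If $\|e_i^t\|>\zeta$, set $v_i^{t+1}=v_i^t+\alpha e_i^t$.

2. *Slow mode* ($G_i^t<B$). If $\|g_i^t\|>\theta$, make a *slow move*:
$$\pi_i^{t+1}=\bar\pi_i^{t+1}=(1-\beta)\pi_i^t+\beta b_i^t,\qquad G_i^{t+1}=G_i^t+\beta\sum_s w^t(s)g_i^t(s).$$

3. *Fast mode* ($G_i^t\ge B$). At each state $s$, put $p=q_i^t(s,\cdot)-\tau\pi_i^t(s)$ and set
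$$\bar\pi_i^{t+1}(s)=\mathcal P(\bar\pi_i^t(s)+\eta p),\qquad \pi_i^{t+1}(s)=\mathcal P(\bar\pi_i^{t+1}(s)+\eta p).$$

---

For a target accuracy $\epsilon\in(0,1]$, every player uses

$$
\begin{gathered}
B=(N+32K^3)H,\qquad \theta=\frac{\epsilon}{K},\qquad W=\frac{2NB}{\theta},\qquad \eta=\frac1{6AH},\\
\zeta=\frac1{24KW},\qquad \tau=\frac{\zeta}{180HK},\qquad \alpha=\frac{\tau^2}{7200A^2H^3W},\qquad \beta=\frac{\alpha}{360NHK^2}.
\end{gathered}\tag{3}
$$

The budget $B$ and the fast stepsize $\eta$ do not depend on $\epsilon$. The parameters $\theta,\zeta,\tau$ are proportional to $\epsilon$, and $\alpha,\beta$ are proportional to $\epsilon^3$.

Our main result is proved in Appendix A.

**Theorem 1 (Game-agnostic convergence with unknown roles).** *Suppose the game is an MPG or an adversarial team Markov game, and all players run Algorithm 1 with the parameters (3). Then:*

*(i) The iterates satisfy*

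$$\sum_{t\ge1:\ \mathrm{Gap}(\pi^t)>\epsilon}\mathrm{Gap}(\pi^t)\ \le\ \frac{3NBK}{\beta}=\frac{C}{\epsilon^3},$$

*where $C=O(N^5A^2H^6K^{10}B^4)$ is polynomial in $N,A,H,\kappa$ and does not depend on $\epsilon$.*

*(ii) The policies $\pi^t$ converge, uniformly over states, to an $\epsilon$-Nash equilibrium.*

*(iii) In an MPG, no player becomes fast. In an adversarial team Markov game, at most one team member becomes fast.*

Part (i) immediately gives the following bounds.

**Corollary 1 (Iteration complexity and Nash regret).** *At most $C/\epsilon^4$ iterates are not $\epsilon$-Nash equilibria. For every $T$,*

$$\text{Nash-Regret}(T)\le\epsilon+\frac{C}{\epsilon^3T}.$$

*For $T\ge C$, the choice $\epsilon=(C/T)^{1/4}$ gives $\text{Nash-Regret}(T)\le2(C/T)^{1/4}$.*

Compared with Theorem 6 of Ding et al. (2022), the class grows from two-player cooperative and zero-sum games to all MPGs and adversarial team games. The exponent improves from $1/6$ to $1/4$, and the mismatch coefficient replaces the number of states. On the other hand, our polynomial $C$ has a much higher degree, and our limit is an approximate equilibrium whose accuracy is chosen in advance.

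**Remark 1 (Equilibrium at every state).** If $|\mathcal S|=S<\infty$, take $\rho$ uniform, $\kappa=S$, and accuracy $\epsilon/S$. A best response is optimal at all states at once, so a gap of $\epsilon/S$ at $\rho$ implies a gap of at most $\epsilon$ at each state. Hence Algorithm 1 finds $\epsilon$-Markov perfect equilibria in polynomially many rounds, with no assumption on the dynamics.

**Remark 2 (The rate $1/\epsilon^2$ in MPGs).** Since the initial policy is arbitrary, the players may first run $\lceil12N^2H^4/\theta^2\rceil+1$ rounds of slow mode with $\beta_0=\theta/(6NH^3)$ and no ledger. In an MPG, by (5) below, each such move raises $\Phi$ by at least $\beta_0\theta/2$, while $\Phi$ varies by at most $NH$. Play therefore stops for good at an $\epsilon$-Nash equilibrium during these rounds. In team games, this adds $O(1/\epsilon^2)$ rounds.

**Remark 3 (Why the budget works).** While everyone is slow, each move changes the team's value by the mover's predicted gain, with a minus sign for the adversary. The value is bounded, so

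$$\sum_{j\in\mathcal T}G_j=G_{i_0}+O(H).$$

When the first player reaches $B$, the whole team has therefore spent about one budget, and the adversary has almost none left. After that, nearly all slow moves favor the team. We show that the critic is then nearly increasing, which adapts an idea from the cooperative analysis of Ding et al. (2022). This bounds the team's further gains independently of $B$, so the team never spends two budgets. The fast players, if there are two, are opponents, and the optimistic update solves their regularized zero-sum game. A teammate may become fast before the adversary does, and no player ever has to identify its role.

## 5. Limits of Game-Agnostic Convergence

We first show that the usual rules with common parameters do not extend to three players. Consider a one-state game with two actions per player. Let $p_i$ be the probability of player $i$'s first action, and let $h_i$ be that action's payoff advantage over the second. A *fixed-gain rule* is one that, in the interior, takes the form

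$$p_i^{t+1}-p_i^t=\sum_{k=1}^m a_k\,(p_i^{t-k+1}-p_i^{t-k})+\sum_{k=0}^m c_k\,h_i^{t-k},\qquad \sum_{k=0}^m c_k>0, \tag{4}$$

with the same coefficients for all players. Examples include momentum methods and Algorithms 1 and 3 of Ding et al. (2022). The latter two have $c_0=\eta/2$ and $(c_0,c_1)=(\eta,-\eta/2)$, respectively.

**Theorem 2 (Instability of fixed-gain rules).** *There is a three-player adversarial team game whose unique Nash equilibrium is interior and is unstable under every rule (4).*

The proof is in Appendix B. Kalogiannis et al. (2023b) earlier showed that several specific first-order methods fail in team games.

Next, the restriction to one adversary cannot be removed efficiently. It is PPAD-hard to compute a Nash equilibrium to inverse-polynomial accuracy in a zero-sum game between two teams of two players (Anagnostides et al., 2026; Bernasconi et al., 2026). Adding players who have no influence extends this to larger teams. Unless PPAD = P, no rule that can be simulated in polynomial time has a bound like that of Corollary 1 when both sides have at least two members. Theorem 1 covers all other team sizes.

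## 6. Concluding Remarks

A single switch of speed, triggered by a player's own accumulated gain, suffices for game-agnostic convergence in potential, zero-sum, and adversarial team Markov games. Our analysis assumes exact feedback, and it bounds the number of non-equilibrium rounds rather than the time of the last one. A sample-based version, last-iterate convergence to an exact equilibrium, and a smaller polynomial $C$ remain open.

## References

- Alatur, P., Barakat, A., and He, N. Independent policy mirror descent for Markov potential games: Scaling to large number of players. arXiv:2408.08075, 2024.
- Anagnostides, I., Panageas, I., Farina, G., and Sandholm, T. On last-iterate convergence beyond zero-sum games. ICML, 2022.
- Anagnostides, I., Panageas, I., Sandholm, T., and Yan, J. The computational complexity of team zero-sum games. arXiv:2606.16139, 2026.
- Baudin, L. and Laraki, R. Fictitious play and best-response dynamics in identical interest and zero-sum stochastic games. ICML, 2022.
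- Bernasconi, M., Castiglioni, M., Celli, A., and Hollender, A. The complexity of min-max optimization for quadratic polynomials. arXiv:2606.17000, 2026.
- Bowling, M. and Veloso, M. Multiagent learning using a variable learning rate. Artificial Intelligence, 2002.
- Cen, S., Chi, Y., Du, S. S., and Xiao, L. Faster last-iterate convergence of policy optimization in zero-sum Markov games. ICLR, 2023.
- Daskalakis, C., Foster, D. J., and Golowich, N. Independent policy gradient methods for competitive reinforcement learning. NeurIPS, 2020.
- Ding, D., Wei, C.-Y., Zhang, K., and Jovanović, M. R. Independent policy gradient for large-scale Markov potential games: Sharper rates, function approximation, and game-agnostic convergence. ICML, 2022.
- Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. ICML, 2002.
- Kalogiannis, F., Anagnostides, I., Panageas, I., Vlatakis-Gkaragkounis, E.-V., Chatziafratis, V., and Stavroulakis, S. Efficiently computing Nash equilibria in adversarial team Markov games. ICLR, 2023a.
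- Kalogiannis, F., Panageas, I., and Vlatakis-Gkaragkounis, E.-V. Towards convergence to Nash equilibria in two-team zero-sum games. ICLR, 2023b.
- Kalogiannis, F., Yan, J., and Panageas, I. Learning equilibria in adversarial team Markov games: A nonconvex-hidden-concave min-max optimization problem. NeurIPS, 2024.
- Leonardos, S., Overman, W., Panageas, I., and Piliouras, G. Global convergence of multi-agent policy gradient in Markov potential games. ICLR, 2022.
- Lin, T., Jin, C., and Jordan, M. I. On gradient descent ascent for nonconvex-concave minimax problems. ICML, 2020.
- Popov, L. D. A modification of the Arrow–Hurwicz method for search of saddle points. Mathematical Notes, 1980.
- von Stengel, B. and Koller, D. Team-maxmin equilibria. Games and Economic Behavior, 1997.
- Wei, C.-Y., Lee, C.-W., Zhang, M., and Luo, H. Last-iterate convergence of decentralized optimistic gradient descent/ascent in infinite-horizon competitive Markov games. COLT, 2021.
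- Zheng, T., Zhu, L., So, A. M.-C., Blanchet, J., and Li, J. Universal gradient descent ascent method for nonconvex-nonconcave minimax optimization. NeurIPS, 2023.

---

# Supplementary Materials

## A. Proofs for Section 4

Let $n_t$ be the number of slow moves in round $t$. Let $t_1\le\infty$ be the first round in which some player is fast.

### A.1. Before the first switch

**Lemma 2 (Conservation of gains).** *All ledgers stay at most $B+1$, and $\beta\sum_{t\ge1}n_t\le W$. Moreover, for every finite $t\le t_1$,*

$$\Big|\sum_i\sigma_iG_i^t-\big(\Phi(\pi^t)-\Phi(\pi^1)\big)\Big|\le1 .$$

*Proof.* A slow move adds at most $\beta H^2\le1$ to a ledger that is below $B$. Since $w^t\ge\rho$, it adds at least $\beta\|g_i^t\|>\beta\theta$. Hence $\beta\sum_tn_t\le N(B+1)/\theta\le W$.

Now fix $t<t_1$ and apply that round's moves one at a time. At every state, the joint action distribution of each intermediate policy $\pi'$ is within total variation distance $N\beta$ of that of $\pi^t$. For any reward in $[0,1]$, the Bellman equations therefore give

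$$\|V^{\pi'}-V^{\pi^t}\|_\infty\le N\beta H^2,\qquad \|\bar Q^{\pi'}-\bar Q^{\pi^t}\|_\infty\le N\beta H+\gamma N\beta H^2=N\beta H^2.$$

Suppose player $j$'s move takes $\pi'$ to $\pi''$. By (1) and Lemma 1,

$$\sigma_j\big(\Phi(\pi'')-\Phi(\pi')\big)=\beta\sum_sw^{\pi''}(s)\langle b_j^t(s)-\pi_j^t(s),\bar Q_j^{\pi'}(s,\cdot)\rangle .$$

Replacing $\bar Q_j^{\pi'}$ by $\bar Q_j^t$ changes the right side by at most $2N\beta^2H^3$. The resulting sum is the value under $\pi''$ of the reward $g_j^t\in[0,H]$, so replacing $w^{\pi''}$ by $w^t$ changes the right side by at most another $N\beta^2H^3$. Thus

$$\Big|\sigma_j\big(\Phi(\pi'')-\Phi(\pi')\big)-\beta\sum_sw^t(s)g_j^t(s)\Big|\le3N\beta^2H^3. \tag{5}$$

Multiply by $\sigma_j$ and sum over moves. The total error is at most $3N\beta H^3W\le3\alpha H^3W\le1$. ∎

### A.2. After the first switch

In this subsection the game is an adversarial team game and $t_1<\infty$. We have $\Phi\in[0,H]$, and some ledger is at least $B$ in round $t_1$. Lemma 2 therefore gives

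$$\sum_{j\in\mathcal T}G_j^{t_1}\le B+H+2<2B,\qquad G_{i_0}^{t_1}\ge B-H-1. \tag{6}$$

**The common critic.** By induction, all team members have the same critic $v^t\in[0,H]$ and residual $e^t$, while the adversary has critic $H-v^t$ and residual $-e^t$. The induction uses $1+\gamma H=H$. All critics therefore update in the same rounds. Write $v^{t+1}=v^t+\alpha_te^t$ with $\alpha_t\in\{0,\alpha\}$, and put $\Delta_t=\|v^{t+1}-v^t\|$. The critic rule gives

$$\alpha_t\le\Delta_t/\zeta,\qquad \|e^t\|\le\zeta+\Delta_t/\alpha. \tag{7}$$

For bounded $f\ge0$, define

$$\mathcal Mf(s)=\gamma\max_a\sum_{s'}\mathbb P(s'\mid s,a)f(s'),\qquad \|f\|_*=\sum_{n\ge0}\|\mathcal M^nf\|,$$

where $a$ ranges over joint actions. Both maps are monotone, subadditive, and positively homogeneous. Lemma 6 shows that

$$\|f\|_*\le K\|f\|,\qquad \|\mathcal Mf\|_*=\|f\|_*-\|f\|. \tag{8}$$

In particular, $\|\mathcal Mf\|\le K\|f\|$. The team's value satisfies $V^{\pi^t}-v^t=\sum_{n\ge0}(\gamma\mathbb P_{\pi^t})^ne^t$. Hence, with $\chi_t=\sum_{n\ge1}\mathcal M^n|e^t|$,

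$$|\bar Q_i^t(s,a_i)-q_i^t(s,a_i)|\le\chi_t(s)\ \text{ for all } i,s,a_i,\qquad \|\chi_t\|\le K\|e^t\|. \tag{9}$$

**The game of the fast players.** Let $\mathcal F_t$ be the set of fast players in round $t$. Fix a finite interval $I=\{t_1,\dots,T\}$ on which $\mathcal F_t$ contains at most one team member. This set is nonempty, only grows, and has at most two elements, so it changes at most once on $I$. Sums over $t$ in this subsection run over $I$. When defining quantities with index $T+1$, we use $\mathcal F_T$ in place of $\mathcal F_{T+1}$.

Fix a state $s$. Write $z=(x,y)$ for mixed actions of the fast team member and the fast adversary, omitting a variable if that player is absent. Let $f_s^t(z)$ be the expectation of $r(s,a)+\gamma\sum_{s'}\mathbb P(s'\mid s,a)v^t(s')$ when the fast players use $z$ and the slow players use $\pi^t(s)$. This is a linear or bilinear form with coefficients in $[0,H]$. The function

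$$f_s^t(z)-\tfrac\tau2\|x\|_2^2+\tfrac\tau2\|y\|_2^2$$

has a unique saddle point $z_s^{*t}$, with $x$ maximizing and $y$ minimizing. Its saddle value $\psi^t(s)$ lies in $[-\tau/2,H+\tau/2]$, an interval of length at most $2H$.

The associated operator $\Gamma_s^t(z)=(\nabla_xf_s^t-\tau x,\,-\nabla_yf_s^t-\tau y)$ is $2AH$-Lipschitz and satisfies

$$\langle\Gamma_s^t(z)-\Gamma_s^t(z'),z-z'\rangle=-\tau\|z-z'\|_2^2 .$$

If the coefficients of $f_s^t$ change by at most $\omega$, the operator changes by at most $\sqrt{2A}\,\omega$ at every $z$. Adding the variational inequalities of the old and new saddle points then gives

$$\|z^*_{\rm new}-z^*_{\rm old}\|_2\le\sqrt{2A}\,\omega/\tau. \tag{10}$$

Let $z_s^t$ be the fast players' actual mixed actions, and put $\lambda_t(s)=\|z_s^t-z_s^{*t}\|_1$.

**Lemma 3 (Tracking).**

$$\sum_t\|\lambda_t\|\le\frac{300A^2H}{\tau^2}\Big(1+HW+K\sum_t\Delta_t\Big).$$

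*Proof.* Fix $s$ and suppress it. Projection onto a simplex ignores constant vectors, so the fast update can be written as

$$z^t=\mathcal P(\bar z^t+\eta m^t),\qquad m^{t+1}=\Gamma^t(z^t),\qquad \bar z^{t+1}=\mathcal P(\bar z^t+\eta m^{t+1}).$$

The block of $m^t$ belonging to a newly fast player is zero. Define

$$\Lambda_t^2=\|\bar z^t-z^{*t}\|_2^2+8\eta^2\|m^t-\Gamma^t(\bar z^t)\|_2^2 .$$

Both $m^t$ and $\Gamma^t(\bar z^t)$ have norm at most $3\sqrt AH$. Thus $\Lambda_t^2\le4+8$, and $\Lambda_t\le4$.

Suppose the fast set is the same in rounds $t$ and $t+1$. Then the coefficients of $f^t$ change by at most $\omega_t=\beta Hn_t+\mathcal M|v^{t+1}-v^t|$. Lemma 7, inequality (10), and the triangle inequality give

$$\Lambda_{t+1}\le(1-\eta\tau/2)\Lambda_t+2\sqrt{2A}\,\omega_t/\tau. \tag{11}$$

Lemma 7 also gives $\lambda_t\le2\sqrt{2A}\,\Lambda_t$. Summing (11) over the at most two subintervals on which the fast set is constant yields

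$$\sum_t\lambda_t\le2\sqrt{2A}\cdot\frac{12AH}{\tau}\Big(8+\frac{2\sqrt{2A}}\tau\sum_t\omega_t\Big)\le\frac{300A^2H}{\tau^2}\Big(1+\sum_t\omega_t\Big).$$

Average over $s\sim\rho$, and apply Lemma 2 and (8). ∎

The next lemma shows that slow moves of the team raise $\psi^t$. Define the following nonnegative functions of the state:

$$
\begin{aligned}
u_t&=\beta\sum_{j\in\mathcal T\text{ making a slow move}}g_j^t,\qquad\qquad \delta_t=(v^t-v^{t+1})_+,\\
\varrho_t&=\beta n_t\big(2\chi_t+H\lambda_t+3AH^2N\beta/\tau\big),\\
\ell_t&=\beta g_{i_0}^t\mathbf 1\{i_0\text{ makes a slow move}\}+2H\,\mathbf 1\{\mathcal F_{t+1}\ne\mathcal F_t\}+\varrho_t .
\end{aligned}
$$

**Lemma 4 (Policy improvement).** *For $t\in I$, at every state,*

$$\psi^{t+1}\ge\psi^t+u_t-\ell_t-\mathcal M\delta_t .$$

*Proof.* Fix $s$. First apply the slow moves, keeping the critic and the fast set fixed. This turns $f=f_s^t$ into a form $\tilde f$, and the coefficients of $\tilde f-f$ are at most $\beta Hn_t$ in absolute value. Let $(x^*,y^*)$ and $(\tilde x,\tilde y)$ be the old and new saddle points, and let $\tilde\psi$ be the new saddle value.

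At $(x^*,\tilde y)$, the new regularized function is at most $\tilde\psi$ and the old one is at least $\psi^t$. The regularizers cancel, so

$$\tilde\psi-\psi^t\ge(\tilde f-f)(x^*,\tilde y).$$

By (10), this point is within $\ell_1$-distance $\lambda_t+2A\beta HN/\tau$ of $z^t$. Hence

$$\tilde\psi-\psi^t\ge(\tilde f-f)(z^t)-\beta Hn_t\big(\lambda_t+2A\beta HN/\tau\big).$$

To evaluate $(\tilde f-f)(z^t)$, apply the slow moves one at a time. Each earlier move alters the effect of a later one by at most $2\beta^2H$. Therefore

$$(\tilde f-f)(z^t)\ge\beta\sum_{j\text{ making a slow move}}\sigma_j\langle b_j^t-\pi_j^t,q_j^t\rangle-\beta^2Hn_t^2 .$$

By (9), each inner product is within $2\chi_t$ of $g_j^t$. Combining these bounds gives

$$\tilde\psi\ge\psi^t+u_t-\beta g_{i_0}^t\mathbf 1\{i_0\text{ makes a slow move}\}-\varrho_t .$$

Next, the critic update lowers each coefficient by at most $\mathcal M\delta_t$, so it lowers the saddle value by at most this amount. Finally, a change of the fast set alters the saddle value by at most $2H$. ∎

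**Lemma 5 (Remaining gain of the team).**

$$\sum_{j\in\mathcal T}\big(G_j^{T+1}-G_j^{t_1}\big)\le28HK^3,\qquad \sum_t\Delta_t\le30HK,\qquad \alpha H\sum_t\|\lambda_t\|\le\frac16 .$$

*Proof.* Put $\xi_t=\tau+H\lambda_t$, and define the finite quantities

$$R=\sum_t\|\varrho_t\|,\qquad \Xi=\sum_t\alpha_t\|\xi_t\|,\qquad X=1+R+\Xi .$$

By (6) and Lemma 2, the adversary's ledger grows by at most $H+2$ from round $t_1$ on. Since $w^t\ge\rho$ and the fast set changes at most once,

$$\sum_t\|\ell_t\|\le(H+2)+2H+R\le5H+R. \tag{12}$$

**Bounding the downward motion of the critic.** Let $D_t=(v^t-\psi^t)_+$. The critic's target is $v^t(s)+e^t(s)=f_s^t(z_s^t)$, which is within $\xi_t(s)$ of $\psi^t(s)$. It follows that

$$\delta_t\le\alpha_t(D_t+\xi_t),\qquad v^{t+1}-\psi^t\le(1-\alpha_t)D_t+\alpha_t\xi_t .$$

Lemma 4 and $u_t\ge0$ now give

$$D_{t+1}\le(1-\alpha_t)D_t+\alpha_t\mathcal MD_t+\alpha_t(\xi_t+\mathcal M\xi_t)+\ell_t .$$

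Apply $\|\cdot\|_*$ and use (8):

$$\|D_{t+1}\|_*\le\|D_t\|_*-\alpha_t\|D_t\|+K\big(2\alpha_t\|\xi_t\|+\|\ell_t\|\big).$$

Sum over $I$, using $\|D_{t_1}\|_*\le2HK$ and (12). This gives $\sum_t\alpha_t\|D_t\|\le K(7H+2\Xi+R)$, and so

$$\sum_t\|\delta_t\|\le K(7H+3\Xi+R)\le7HKX. \tag{13}$$

Since $|v^{t+1}-v^t|=(v^{t+1}-v^t)+2\delta_t$ and $v^t\in[0,H]$,

$$\sum_t\Delta_t\le H+14HKX\le15HKX. \tag{14}$$

**Bounding $X$.** We have $W\ge64HK^3$, so (14) implies $1+HW+K\sum_t\Delta_t\le2HWX$. Lemma 3 and (3) then give

$$\alpha H\sum_t\|\lambda_t\|\le\frac{600\alpha A^2H^3W}{\tau^2}X=\frac X{12}. \tag{15}$$

By (7), (9), and Lemma 2,

$$
\begin{aligned}
\Xi&\le\frac\tau\zeta\sum_t\Delta_t+\alpha H\sum_t\|\lambda_t\|,\\
R&\le2K\zeta W+\frac{2KN\beta}{\alpha}\sum_t\Delta_t+N\beta H\sum_t\|\lambda_t\|+\frac{3AH^2N\beta W}{\tau}.
\end{aligned}
$$

Each of these six terms is at most $X/12$:

- For the two terms containing $\Delta_t$, use (14) and the choices of $\tau$ and $\beta$.
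- For the two terms containing $\lambda_t$, use (15) and $N\beta\le\alpha$.
- The term $2K\zeta W$ equals $1/12$.
- The last term is at most $3AH^2\alpha W/\tau\le\tau/2400$.

Hence $X\le1+X/2$, that is, $X\le2$. Now (14) and (15) give the second and third claims.

**Bounding the team's gain.** Sum Lemma 4 over $I$ and average over $\rho$. By (12) and (13),

$$\sum_t\|u_t\|\le2H+\sum_t\|\ell_t\|+K\sum_t\|\delta_t\|\le7HX+7HK^2X\le28HK^2 .$$

Since $w^t\le K\rho$, the team's ledgers grow in total by at most $K\sum_t\|u_t\|\le28HK^3$. ∎

### A.3. Proof of Theorem 1

**Part (iii).** In an MPG, changing the players' policies one at a time shows that $\Phi$ varies by at most $NH$. Lemma 2 gives $\sum_iG_i^t\le NH+1<B$ for all finite $t\le t_1$. Hence $t_1=\infty$.

Now consider a team game with $t_1<\infty$. By (6), $\mathcal F_{t_1}$ contains at most one team member. Suppose this remains true through round $T$. Then (6) and Lemma 5 give

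$$\sum_{j\in\mathcal T}G_j^{T+1}\le B+H+2+28HK^3<2B,$$

so it is also true in round $T+1$. By induction it holds forever. Lemma 5 therefore applies for every $T$, and its bounds hold for sums over all $t\ge t_1$.

**Part (i).** Suppose a slow player $i$ has $\mathrm{Gap}_i(\pi^t)>\epsilon$. By (2), it makes a slow move in round $t$, and

$$\mathrm{Gap}_i(\pi^t)\le K\|g_i^t\|\le K(G_i^{t+1}-G_i^t)/\beta .$$

Over all players and rounds, these gaps sum to at most $2NBK/\beta$.

Now let $i$ be fast. At $z_s^{*t}$, it can gain at most $\tau/2$ by deviating in the unregularized game $f_s^t$. At $z_s^t$, it can therefore gain at most $\tau/2+2H\lambda_t(s)$. By (9), $g_i^t\le\tau+2H\lambda_t+2\chi_t$. Also $\tau+2K\zeta\le3K\zeta=1/(8W)\le\theta/2$. Combining these facts with (2), (7), and (9) gives

$$\mathrm{Gap}_i(\pi^t)\le\frac\epsilon2+E_t,\qquad E_t=2HK\|\lambda_t\|+\frac{2K^2\Delta_t}{\alpha}.$$

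If this gap exceeds $\epsilon$, it is at most $2E_t$. By Lemma 5,

$$\sum_{t\ge t_1}2E_t\le\frac{122HK^3}{\alpha}\le\frac K\beta .$$

In each round, $\mathrm{Gap}(\pi^t)$ is attained by a slow or a fast player. Adding the two bounds proves the inequality in (i). By (3), $1/\beta$ is a numerical constant times $NA^2H^6K^6W^3$, and $W=2NBK/\epsilon$. This gives the stated form of $C$.

**Part (ii).** By Lemma 2, there are finitely many slow moves. If no player ever becomes fast, the policy is eventually constant.

Otherwise, each critic update has $\Delta_t>\alpha\zeta$, so Lemma 5 allows only finitely many of them. From some round on, the slow policies, the critic, and the fast set are all constant. Then $\omega_t=0$ in (11), and the fast policies converge geometrically, uniformly over states.

By (i), all but finitely many iterates are $\epsilon$-Nash equilibria. The Nash gap is continuous under uniform convergence of policies, so the limit is an $\epsilon$-Nash equilibrium too. ∎

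## B. Proofs for Section 5

*Proof of Theorem 2.* Use the coordinates

$$x_1=p_1-0.9\in[-0.9,0.1],\quad x_2=p_2-0.1\in[-0.1,0.9],\quad y=p_3-0.5\in[-0.5,0.5].$$

Players 1 and 2 form the team, with expected reward

$$r=\tfrac12+\tfrac12\big(x_1x_2-\tfrac13y(x_1+x_2)\big).$$

This function is affine in each $p_i$ and takes values in $[0,1]$, so it defines a game. Player 3 receives $1-r$. The payoff advantages are

$$h_1=\tfrac12(x_2-y/3),\qquad h_2=\tfrac12(x_1-y/3),\qquad h_3=\tfrac16(x_1+x_2).$$

**Uniqueness.** Consider an equilibrium. If $x_1+x_2>0$, then $y=1/2$. This forces $h_2<0$ and $x_2=-0.1$, which contradicts $x_1+x_2>0$. If $x_1+x_2<0$, then $y=-1/2$. This forces $h_1>0$ and $x_1=0.1$, again a contradiction. Hence $x_2=-x_1$.

Each team member could deviate to $x_j=0$, so $0\le x_1h_1+x_2h_2=-x_1^2$. Thus $x_1=x_2=0$. Player 1 must then be indifferent, which gives $y=0$. All advantages vanish at this point, so it is the unique equilibrium.

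**Instability.** If $x_1=x_2=y=c$, then $h_1=h_2=h_3=c/3$. Therefore $(x_1^t,x_2^t,y^t)=c\mu^t(1,1,1)$ solves (4) whenever

$$(\mu-1)\Big(1-\sum_{k=1}^ma_k\mu^{-k}\Big)-\frac13\sum_{k=0}^mc_k\mu^{-k}=0.$$

The left side is negative at $\mu=1$ and tends to $+\infty$ as $\mu\to\infty$, so it has a root $\mu>1$. Taking $c\neq0$ small gives trajectories that start arbitrarily close to the equilibrium and leave a fixed neighborhood of it. ∎

## C. Auxiliary Lemmas

**Lemma 6 (Propagation under bounded mismatch).** *The relations (8) hold for every bounded $f\ge0$.*

*Proof.* The identity in (8) follows from the definition. For the inequality, let $\mathcal Jf$ be the optimal value function of a single controller who chooses the joint action and receives reward $f(s)$. Some deterministic stationary policy is optimal, and such a policy is a product policy. Definition 2 therefore gives $\|\mathcal Jf\|\le\kappa H\|f\|$.

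We claim that, for all $m\ge1$ and $n\ge0$,

$$\mathcal J^mf\ge\binom{n+m-1}{m-1}\mathcal M^nf .$$

Fix $n$ and a starting state $s_0=s$. Follow the time-dependent policy that maximizes $\mathbb Ef(s_n)$ by backward induction. Under this policy,

$$\gamma^k\,\mathbb E\big[\mathcal M^{n-k}f(s_k)\big]=\mathcal M^nf(s),\qquad k=0,\dots,n.$$

The case $k=n$ proves the claim for $m=1$. If the claim holds for $m$, then

$$\mathcal J^{m+1}f(s)\ge\sum_{k=0}^n\gamma^k\,\mathbb E\big[\mathcal J^mf(s_k)\big]\ge\sum_{k=0}^n\binom{n-k+m-1}{m-1}\mathcal M^nf(s)=\binom{n+m}{m}\mathcal M^nf(s).$$

This proves the claim. Taking $m=3$ gives

$$\|f\|_*\le(\kappa H)^3\|f\|\sum_{n\ge0}\frac2{(n+1)(n+2)}=K\|f\|. \qquad ∎$$

The last lemma is a version of the standard analysis of the optimistic update (Popov, 1980).

**Lemma 7 (One optimistic step).** *Let $Z$ be compact and convex, with projection $\mathcal P$. Let $\Gamma$ be $L$-Lipschitz on $Z$ and satisfy $\langle\Gamma(z)-\Gamma(z'),z-z'\rangle\le-\tau\|z-z'\|_2^2$. Let $z^*\in Z$ satisfy $\langle\Gamma(z^*),z-z^*\rangle\le0$ for all $z\in Z$. Assume $8\eta^2L^2\le1$ and $\eta\tau\le1/4$. For $\bar z\in Z$ and any vector $m$, put*

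$$\Lambda(\bar z,m)^2=\|\bar z-z^*\|_2^2+8\eta^2\|m-\Gamma(\bar z)\|_2^2,$$

*and let $z=\mathcal P(\bar z+\eta m)$, $m'=\Gamma(z)$, and $\bar z'=\mathcal P(\bar z+\eta m')$. Then*

$$\Lambda(\bar z',m')\le(1-\eta\tau/2)\,\Lambda(\bar z,m),\qquad \|z-z^*\|_2\le2\Lambda(\bar z,m).$$

*Proof.* The optimality conditions of the two projections give

$$
\begin{aligned}
2\eta\langle m',z^*-\bar z'\rangle&\le\|\bar z-z^*\|_2^2-\|\bar z'-z^*\|_2^2-\|\bar z'-\bar z\|_2^2,\\
2\eta\langle m,\bar z'-z\rangle&\le\|\bar z'-\bar z\|_2^2-\|\bar z'-z\|_2^2-\|z-\bar z\|_2^2 .
\end{aligned}
$$

We also have $\langle m',z^*-z\rangle\ge\tau\|z-z^*\|_2^2$ and $\|\bar z'-z\|_2\le\eta\|m'-m\|_2$. Adding the two inequalities and using these facts yields

$$\|\bar z'-z^*\|_2^2+\|\bar z'-z\|_2^2\le\|\bar z-z^*\|_2^2-2\eta\tau\|z-z^*\|_2^2-\|z-\bar z\|_2^2+2\eta^2\|m'-m\|_2^2 .$$

The Lipschitz bound gives

$$8\eta^2\|m'-\Gamma(\bar z')\|_2^2\le\|\bar z'-z\|_2^2,\qquad 2\eta^2\|m'-m\|_2^2\le\tfrac12\|z-\bar z\|_2^2+4\eta^2\|m-\Gamma(\bar z)\|_2^2 .$$

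Since $\eta\tau\le1/4$, we have $\eta\tau\|\bar z-z^*\|_2^2\le2\eta\tau\|z-z^*\|_2^2+\frac12\|z-\bar z\|_2^2$. Combining these bounds,

$$\Lambda(\bar z',m')^2\le(1-\eta\tau)\|\bar z-z^*\|_2^2+4\eta^2\|m-\Gamma(\bar z)\|_2^2\le(1-\eta\tau)\Lambda(\bar z,m)^2 .$$

This proves the first claim. For the second, use $z^*=\mathcal P(z^*+\eta\Gamma(z^*))$ and the nonexpansiveness of $\mathcal P$:

$$\|z-z^*\|_2\le(1+\eta L)\|\bar z-z^*\|_2+\eta\|m-\Gamma(\bar z)\|_2\le2\Lambda(\bar z,m). \qquad ∎$$
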